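# Optimal Query Counts for Branch Jets at a Single Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Near a junction, a score field encodes where the branches meet, which way they leave, and how they bend and change density. Zhao and Ni showed that $sD$ scalar components of a two-scale response determine curvature and density slope when the $s$ tangent rays in $\mathbb R^D$ and their weights are supplied. This leaves open how many evaluations of the vector-valued score are needed. We determine that number for jets of every order $m\ge1$, with no supplied rays.

Consider at most $K$ branches with $C^{m+1,\alpha}$ curves, $C^{m,\alpha}$ densities, and distinct tangent rays that do not form a translation-invariant line. Given a rough center, $K(m+1)+1$ evaluations on one random line, at one noise level $\sigma$, recover the branch count, center, directions, weights, and jets with high probability. The order-$\ell$ jets have error $O(\sigma^{m-\ell+\alpha})$, and the center has error $O(\sigma^{m+1+\alpha})$. The count is exact in every dimension $D\ge2$. Under oracle errors that the upper bound tolerates, $K(m+1)$ local evaluations fail even for randomized adaptive algorithms that use several noise levels. For curvature and density slope, the optimal count is $2K+1$.

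## 1 Introduction

Diffusion models learn the score of a Gaussian-smoothed distribution [9], and this field can be probed for the geometry of the data [11]. Each probe costs one network evaluation and returns a vector in $\mathbb R^D$. We ask how many probes are needed to describe a junction of curves to a prescribed order.

The closest result is due to Zhao and Ni [14]. For $s$ branches meeting at $x_0$, they expand the normalized score as

$$\sigma s_\sigma(x_0+\sigma z)=F_0(z)+\sigma G(z)+O(\sigma^{1+\alpha})$$

and isolate $G$ by subtracting responses at two noise levels. With directions and weights supplied, some $sD$ scalar components of $G$ determine all curvatures and density slopes. If the center has been calibrated to $O(\sigma^2)$, the count becomes $(s+1)D$ [14, Theorems 4.1, 4.2 and 5.3]. As they point out, these numbers count scalars. The components may sit at different locations, so the resulting guarantee is $2(s+1)D$ evaluations, in addition to those spent finding the rays and calibrating the center.

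We fit all of these quantities together, at one noise level and to any order. An order-$m$ description of $s$ branches has

$$p=\bigl(s(m+1)+1\bigr)D-1 \tag{1}$$

parameters. Counting dimensions suggests $s(m+1)+1$ evaluations, but this leaves only one scalar to spare. It is not automatic that the components of an evaluation give independent equations. On a single ray, for example, every density perturbation moves the score in the same direction. We prove that the count is nevertheless attained for every configuration of distinct rays, except the translation-invariant line that is also excluded in [14].

| | Center-robust recovery in [14] | This paper |
|---|---|---|
| Count, directions, weights | supplied | recovered, given $s\le K$ |
| Initial center error | $O(\sigma^2)$, after calibration | a small constant times $\sigma$ |
| Noise levels | two | one |
| Jet order | $m=1$ | every $m\ge1$ |
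| Score evaluations | at most $2(s+1)D$, plus a first stage | $K(m+1)+1$ in total |
| Curvature error | $O(\sigma^\alpha)$ | $O(\sigma^{m-1+\alpha})$ |
| Lower bound | fixed schemes | also randomized adaptive schemes |

The main difficulty is that every branch contributes to every query. These contributions are built from error functions, which satisfy very few algebraic relations. In a rank computation, we can therefore replace each query by an idealized one that sees only one or two branches. The rank problem then reduces to polynomial interpolation along a spanning tree of the rays.

**Contributions.**

1. At almost every set of $s(m+1)+1$ points on a line through the center, the score has an injective differential in all $p$ parameters (Theorem 4.1).
2. In the setting of [14], the $sD$ and $(s+1)D$ scalars can be read from $s$ and $s+1$ locations, and almost every choice of locations works (Theorem 4.3).
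3. With unknown rays and center, $K(m+1)+1$ evaluations give Lipschitz-stable recovery to order $m$, and one fewer does not suffice (Theorems 5.1 and 5.2).
4. Kernel-density scores give finite-sample rates of every order with no first-stage error term (Corollary 6.1).

## 2 Model and Higher-Order Target

We use the junction model of [14] with more derivatives. Fix integers $D\ge2$, $K\ge1$, $m\ge1$ and constants $0<\alpha\le1$, $\Lambda\ge2$. Let

$$\mu=\sum_{j=1}^s(\gamma_j)_\#\bigl(\rho_j(r)\,dr\bigr)+\mu_{\rm far},\qquad 1\le s\le K.$$

Here $\gamma_j:[0,1/\Lambda]\to\mathbb R^D$ is a unit-speed $C^{m+1}$ curve with $\gamma_j(0)=x_0$, and $\rho_j\ge0$. Write $v_j=\gamma_j'(0)$, and let $\Pi_j$ be the orthogonal projection onto $v_j^\perp$. Multiplying $\mu$ by a constant does not change its score, so we take the weights $w_j=\rho_j(0)$ to sum to one.

**Assumption 2.1 (Junction class).**

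(a) There are vectors $g_{j,\ell}$ and numbers $a_{j,\ell}$, all of norm at most $\Lambda$, such that

$$\Big\|\gamma_j(r)-x_0-\sum_{\ell=0}^m g_{j,\ell}r^{\ell+1}\Big\|\le\Lambda r^{m+1+\alpha},\qquad
\Big|\rho_j(r)-w_j\Big(1+\sum_{\ell=1}^m a_{j,\ell}r^\ell\Big)\Big|\le\Lambda r^{m+\alpha}.$$

(b) $\|\gamma_j(r)-x_0\|\ge r/2$. The positive measure $\mu_{\rm far}$ has mass at most $\Lambda$ and lies at distance at least $1/(2\Lambda)$ from $x_0$.

(c) $w_j\ge1/\Lambda$, and $\|v_j-v_{j'}\|\ge1/\Lambda$ for $j\ne j'$. If $s=2$, then also $\|w_1v_1+w_2v_2\|\ge1/\Lambda$.

Call this class $\mathcal C$. The last condition excludes the *balanced line*, meaning two opposite rays of equal weight. Its tangent score does not determine the center.

The *order-$\ell$ jet* of branch $j$ is $(a_{j,\ell},k_{j,\ell})$, where $k_{j,\ell}=\Pi_jg_{j,\ell}$ and $1\le\ell\le m$. Thus $a_{j,1}$ is the log-density slope and $2k_{j,1}$ is the curvature vector. Expanding $\|\gamma_j'\|^2=1$ gives $g_{j,0}=v_j$ and

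$$g_{j,\ell}=k_{j,\ell}-\frac{v_j}{2(\ell+1)}\sum_{0<i<\ell}(i+1)(\ell-i+1)\langle g_{j,i},g_{j,\ell-i}\rangle . \tag{2}$$

The direction and the jets therefore determine the whole Taylor polynomial of the curve.

Let $s_\sigma$ be the gradient of the logarithm of the density $\mu*\mathcal N(0,\sigma^2I)$. A *query* returns the vector $\sigma s_\sigma(x)$, possibly with error. Given a provisional center $\bar x$, the target is

$$\theta_\sigma=\Big(b,\ (v_j,w_j)_j,\ (\sigma^\ell a_{j,\ell},\sigma^\ell k_{j,\ell})_{j,\ell}\Big),\qquad b=\frac{x_0-\bar x}{\sigma}.$$

For each $s$, tuples of this form with distinct directions and positive weights make up a manifold of dimension (1). Let $d$ be Euclidean distance, minimized over branch labels and truncated at $1$. Set $d=1$ when the branch counts differ. *Recovery to order $m$* means estimating $\theta_\sigma$ with error $o(\sigma^m)$, the accuracy at which its last coordinates are resolved.

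A *cone* is a tuple with $b=0$ and all jets zero. The cones satisfying Assumption 2.1(c) form a compact set $\mathcal T$.

## 3 Why One Noise Level Carries Every Order

At distance $r=\sigma u$ from the center, the order-$\ell$ jet changes the rescaled branch by a term of size $\sigma^\ell$. Keeping all terms through order $m$ gives a finite-dimensional model.

Let $\varphi(x)=e^{-\|x\|^2/2}$. For a tuple $\theta$ with jet entries $(a_{j,i},k_{j,i})$, define $g_{j,i}$ by (2) and set

$$\phi_j(\lambda;z,u)=\Big(1+\sum_{i=1}^m\lambda^iu^ia_{j,i}\Big)\,\varphi\Big(z-b-\sum_{i=0}^m\lambda^iu^{i+1}g_{j,i}\Big),$$

$$Q_\theta(z)=\sum_{j=1}^sw_j\sum_{\ell=0}^m\frac1{\ell!}\int_0^\infty\partial_\lambda^\ell\phi_j(0;z,u)\,du,\qquad F_\theta=\nabla\log Q_\theta. \tag{3}$$

The function $Q_\theta(z)$ is smooth in $(\theta,z)$. For bounded $z$ and $b$, it is bounded below by a positive constant once the jet entries are small.

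**Theorem 3.1 (Order-$m$ junction expansion).** For every $R$ there are $C,\sigma_0>0$ such that

$$\|\sigma s_\sigma(\bar x+\sigma z)-F_{\theta_\sigma}(z)\|\le C\sigma^{m+\alpha}$$

whenever $\mu\in\mathcal C$, $\sigma\le\sigma_0$, and $\|z\|,\|b\|\le R$.

The model has no explicit dependence on $\sigma$. A single inverse estimate for $\theta\mapsto F_\theta$ near the cones will thus serve all small noise levels.

The proof carries the two-term expansions of [3, 14] to higher order and appears in Appendix A.

## 4 Recovering Branch Jets from One Line

A *line design* is $Z=(z_1,\dots,z_n)$ with $z_i=\tau_ie$. The direction $e$ is uniform on the unit sphere, the $\tau_i$ are uniform on $[-1,1]$, and all are independent. Write

$$\Phi_Z(\theta)=\bigl(F_\theta(z_1),\dots,F_\theta(z_n)\bigr).$$

**Theorem 4.1 (Joint identifiability of center, rays, and jets).** Let $\theta_0$ be a cone with $s$ rays that is not a balanced line, and let $n\ge s(m+1)+1$. Almost surely, the differential of $\Phi_Z$ at $\theta_0$ is injective.

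The rays need not be in general position. They may be coplanar, symmetric, or opposite.

The proof spends $2(m+1)+1$ queries on two neighboring rays and the center, and $m+1$ queries on each further ray. This allocation is used only to exhibit a nonzero minor, so the actual design needs no knowledge of the rays. Appendix B contains the argument.

An injective differential separates nearby parameters. Distant competitors need to be excluded only among cones, because the jet entries of $\theta_\sigma$ tend to zero with $\sigma$.

**Theorem 4.2 (Global uniqueness of the rays).** Let $\theta_0$ be a cone with at most $K$ rays, and let $n\ge2K$. Almost surely, every cone $\theta$ with at most $K$ rays and $\Phi_Z(\theta)=\Phi_Z(\theta_0)$ is a relabeling of $\theta_0$.

Using a line removes the ambient dimension from this step. The score component along the line depends on only $2K-1$ parameters, and the other components then determine the directions (Appendix C).

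The rank argument also sharpens the linear problem of [14]. There, matched queries at levels $\sigma$ and $\lambda\sigma$ around the center $x_0+\sigma^2b$ converge to $G-\lambda^{-1}\nabla F_0\,b$.

**Theorem 4.3 (Locations needed for supplied rays).** Fix $s$ distinct directions and positive weights. The values of $G$ at $s$ locations determine all curvatures and density slopes. Unless the rays form a balanced line, the values of $G-\lambda^{-1}\nabla F_0\,b$ at $s+1$ locations determine these quantities and $b$. Both statements hold for almost every line design and for almost every tuple of points in $\mathbb R^D$.

The two linear systems are square, so neither count can be lowered. The proof is in Appendix B.5.

## 5 Recovering Jets with Unknown Rays and Center

The estimator is a single constrained least-squares fit.

**Algorithm 1: Single-scale junction reconstruction.**

*Input:* the class bounds, a noise level $\sigma$, a constant $\eta$, and a point $\bar x$ with $\|\bar x-x_0\|\le\eta\sigma$.

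1. Draw a line design with $n=K(m+1)+1$ points.
2. Query at each $\bar x+\sigma z_i$, and call the answer $Y_i$.
3. Let $\Theta$ be the compact set of tuples whose rays and weights form a cone in $\mathcal T$, with $\|b\|\le\eta$ and with order-$\ell$ entries of norm at most $\Lambda\sigma^\ell$.
4. Choose $\hat\theta\in\Theta$ minimizing $\sum_i\|Y_i-F_\theta(z_i)\|^2$.
5. Return its rays and weights, the center $\hat x_0=\bar x+\sigma\hat b$, and its order-$\ell$ entries divided by $\sigma^\ell$.

**Theorem 5.1 (Recovery from $K(m+1)+1$ evaluations).** For each $\delta\in(0,1)$ there are $\eta,C>0$, depending only on $D,K,m,\alpha,\Lambda,\delta$, with the following property. For every $\mu\in\mathcal C$, with probability at least $1-\delta$ over the design,

$$d(\hat\theta,\theta_\sigma)\le C(\sigma^{m+\alpha}+\varepsilon)<1$$

holds simultaneously for all $\sigma,\varepsilon\le\eta$, all $\bar x$ with $\|\bar x-x_0\|\le\eta\sigma$, and all answers with $\|Y_i-\sigma s_\sigma(\bar x+\sigma z_i)\|\le\varepsilon$.

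In particular, $\hat s=s$. After relabeling, and with $\mathcal E=\sigma^{m+\alpha}+\varepsilon$,

$$\|\hat x_0-x_0\|\le C\sigma\mathcal E,\qquad
\|(\hat v_j,\hat w_j)-(v_j,w_j)\|\le C\mathcal E,$$

$$\|(\hat a_{j,\ell},\hat k_{j,\ell})-(a_{j,\ell},k_{j,\ell})\|\le C\sigma^{-\ell}\mathcal E\qquad(1\le\ell\le m).$$

For $m=1$ and exact scores, this gives the jet error $O(\sigma^\alpha)$ and center error $O(\sigma^{2+\alpha})$ of [14] from $2K+1$ evaluations in total. The coarse $O(\sigma)$ localization assumed there is enough here. If $\|\bar x-x_0\|\le B\sigma$, run the algorithm at noise level $\max(1,B/\eta)\sigma$.

Appendix D combines Theorems 4.1 and 4.2 into a Lipschitz inverse estimate and applies Theorem 3.1.

**Theorem 5.2 (One fewer evaluation fails).** Suppose $\Lambda$ is large enough that some $K$-ray cone satisfies Assumption 2.1(c) strictly. Fix $\eta>0$, and consider the junctions in $\mathcal C$ with exactly $K$ branches and $\|\bar x-x_0\|\le\eta\sigma$.

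(i) For $R\ge1$ and $\delta\in(0,1)$ there are $C_1,c_1>0$ such that the following holds for all small $\sigma$. Let a randomized adaptive algorithm make at most $K(m+1)$ queries, within distance $R\sigma$ of $\bar x$ and at noise levels in $[\sigma/R,R\sigma]$. Then there are a junction and an oracle with error at most $C_1\sigma^{m+\alpha}$ for which

$$\Pr\bigl[d(\hat\theta,\theta_\sigma)\le c_1\sigma^m\bigr]\le\delta.$$

(ii) Fix any $K(m+1)$ queries in advance, at arbitrary points and noise levels. There are two junctions with identical exact answers whose unscaled tuples $(b,(v_j,w_j),(a_{j,\ell},k_{j,\ell}))$ are at distance at least $c_2$. The constant $c_2>0$ depends neither on $\sigma$ nor on the queries.

With the oracle error in part (i), Theorem 5.1 still attains $O(\sigma^{m+\alpha})$. In this oracle model, recovery to order $m$ therefore has query complexity exactly $K(m+1)+1$.

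For part (i), the oracle answers with an affine function of the parameters, and at least $D-1$ directions remain unobserved. Part (ii) follows from the Borsuk–Ulam theorem. Both proofs are in Appendix E.

## 6 Finite Samples

Theorem 5.1 allows arbitrary bounded errors in the answers, so it applies to the score of a Gaussian kernel density estimate (KDE).

**Corollary 6.1 (KDE rates of every order).** Draw $N$ independent samples from $\mu/\mu(\mathbb R^D)$, where $\mu\in\mathcal C$, and set $\sigma=N^{-1/(2m+2\alpha+1)}$. Fix $\delta$, take $\eta$ from Theorem 5.1, and let $\bar x$ be a nonrandom point within $\eta\sigma$ of $x_0$. Run Algorithm 1 on the KDE score with bandwidth $\sigma$. For large $N$, with probability at least $1-2\delta$, the branch count is correct and the order-$\ell$ jet error is at most

$$C\,N^{-(m+\alpha-\ell)/(2m+2\alpha+1)}.$$

The same bound holds for directions and weights with $\ell=0$, and for the center with $\ell=-1$.

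For $m=\ell=1$, this is the rate $N^{-\alpha/(2\alpha+3)}$ of [14, Corollary 6.2], without the hypothesis that a first stage has estimated the rays and center to comparable accuracy. For $\ell\ge1$, the exponent is the classical one for the $\ell$th derivative of a univariate density of smoothness $m+\alpha$ [12]. The proof is in Appendix D.

## 7 Related Work

Zhao and Ni introduced branch-jet recovery and its translation modes [14]. In earlier work they recovered the center and weighted rays at one noise level, using integrals of the score and its values on a sphere, with finite-query guarantees in the plane [15]. Brosse and Dalalyan prove two-term forward expansions near boundaries and corners [3]. Sarkar and Baichoo prove Lipschitz stability for straight rays under an unknown blur, from the score on a whole window or from a fine grid of cell probabilities, and they treat curvature as a bias [8]. Their proof isolates an arm by moving far along it. Our one-ray limits use the same idea, and Lemma B.1 makes such limits available for queries on a bounded segment.

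Sontag showed that $p+1$ generic experiments identify a given member of a $p$-parameter analytic family [10]. Alberti, Poletti, Sanna, and Santacesaria extend this principle and ask when vector-valued data reduce the number of experiments [1]. Applied directly to our problem, the principle calls for about $K(m+1)D$ locations and gives no Lipschitz bound. We use Sontag's dimension count in Theorem 4.2, after restricting to a line.

Milli, Schmidt, Dragan, and Hardt obtain a dimension-free count for two-layer ReLU networks by searching with gradient queries along a random line [5]. Proving generic rank by specializing the points is standard in interpolation theory [2]. The specialization here rests on theorems of Ostrowski, Kolchin, and Liouville [4, 6, 7]. The Gaussian-prior treatment of adaptivity comes from information-based complexity [13].

## 8 Limitations and Conclusion

**Limitations.** The query count is independent of $D$, but the constants are obtained by compactness and may depend badly on $D$, $K$, $m$, and $\Lambda$. A minimal design may be poorly conditioned, and we report no experiments. Algorithm 1 is nonconvex, whereas the second stage of [14] is linear, and we give no running-time bound. The success probability refers to each fixed junction. Distinct tangent directions and a rough center are still required. The adaptive lower bound uses a small oracle error and queries at scales comparable to $\sigma$.

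**Conclusion.** Each branch costs one score evaluation for its direction and weight and one for each further order. The center costs one more. A single noise level and a single random line attain this total, and adaptivity within the local window cannot reduce it.

## Appendix A: Proof of the Order-$m$ Expansion

Up to a factor independent of $z$, the smoothed density at $\bar x+\sigma z$ equals

$$\widetilde Q(z)=\sum_j\int_0^{1/(\Lambda\sigma)}\rho_j(\sigma u)\,\varphi\Big(z-b-\frac{\gamma_j(\sigma u)-x_0}\sigma\Big)du+\frac1\sigma\int\varphi\Big(z-b-\frac{x-x_0}\sigma\Big)d\mu_{\rm far}(x).$$

All estimates below also hold for the $z$-gradient, uniformly for $\|z\|,\|b\|\le R$. By Assumption 2.1(b) and the boundedness of $\rho_j$, the far term and the range $u>\sigma^{-1/4}$ contribute less than any power of $\sigma$.

Let $u\le\sigma^{-1/4}$, and form $\phi_j$ from the unscaled jets of $\mu$. For $0\le\lambda\le\sigma$ and small $\sigma$, both $(\gamma_j(\sigma u)-x_0)/\sigma$ and $\sum_i\lambda^iu^{i+1}g_{j,i}$ lie within $C\sigma u^2\le1$ of $uv_j$. On that unit ball, the derivatives of $y\mapsto\varphi(z-b-y)$ through order $m+2$ are bounded by $Ce^{-u^2/4}$.

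By Assumption 2.1(a), the $j$th integrand therefore differs from $w_j\phi_j(\sigma;z,u)$ by at most $C\sigma^{m+\alpha}(1+u)^Ce^{-u^2/4}$. Taylor's theorem gives

$$\Big|\phi_j(\sigma;z,u)-\sum_{\ell=0}^m\frac{\sigma^\ell}{\ell!}\partial_\lambda^\ell\phi_j(0;z,u)\Big|\le C\sigma^{m+1}(1+u)^Ce^{-u^2/4}.$$

In (2), multiplying each $k_{j,i}$ by $\sigma^i$ multiplies $g_{j,\ell}$ by $\sigma^\ell$. The Taylor polynomial above is thus the integrand of (3) at $\theta=\theta_\sigma$. Its integral over $u>\sigma^{-1/4}$ is also smaller than any power of $\sigma$.

Hence $\widetilde Q=Q_{\theta_\sigma}+O(\sigma^{m+\alpha})$ in $C^1$. Since $Q_{\theta_\sigma}$ is bounded below and has bounded gradient, taking logarithmic gradients proves Theorem 3.1. ∎

## Appendix B: Proof of Joint Identifiability

### B.1 The differential

Fix a cone, and put $t_j=\langle z,v_j\rangle$. Define

$$h(t)=\int_0^\infty e^{ut-u^2/2}\,du,\qquad q(z)=\sum_jw_jh(t_j).$$

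Then $Q_{\theta_0}=\varphi q$ and $h'=th+1$. By induction, $h^{(\ell)}-p_\ell h$ is a polynomial, where $p_0=1$ and $p_{\ell+1}=p_\ell'+tp_\ell$. Each $p_\ell$ is monic of degree $\ell$.

Write a tangent vector at $\theta_0$ as $\xi=(b,(a_{j,\ell},k_{j,\ell})_{j,\,0\le\ell\le m})$. Here $k_{j,0}$ is the variation of $v_j$, and $w_ja_{j,0}$ is the variation of $w_j$. Thus $k_{j,\ell}\perp v_j$ and $\sum_jw_ja_{j,0}=0$.

The correction term in (2) is at least quadratic in the jets. Differentiating (3) therefore shows that $Q_\theta$ has variation $\varphi f$ and $F_\theta$ has variation $\nabla(f/q)$, where

$$f=\sum_jw_j\Big[\sum_{\ell=0}^m\Big(a_{j,\ell}h^{(\ell)}(t_j)+\langle k_{j,\ell},z\rangle h^{(\ell+1)}(t_j)\Big)+\langle\Pi_jb,z\rangle h(t_j)-\langle b,v_j\rangle\Big]. \tag{4}$$

Consequently $f-\sum_jw_jP_j(z)h(t_j)$ is a polynomial in $z$, where

$$P_j(z)=A_j(t_j)+\langle B_j(t_j),z\rangle,\qquad A_j=\sum_{\ell=0}^ma_{j,\ell}p_\ell,\qquad B_j=\Pi_jb+\sum_{\ell=0}^mk_{j,\ell}p_{\ell+1}.$$

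We have $\deg A_j\le m$ and $\deg B_j\le m+1$, and $B_j$ takes values in $v_j^\perp$. Let $\chi$ extract the coefficient of $p_0$ in the basis $(p_\ell)$, so that $\chi(B_j)=\Pi_jb$. Finally,

$$\nabla P_j(z)=B_j(t_j)+\bigl(A_j'(t_j)+\langle B_j'(t_j),z\rangle\bigr)v_j. \tag{5}$$

### B.2 Replacing queries by limit rows

Put $c_j=\langle e,v_j\rangle$. Call $e$ *generic* if, for all integers $n_j$,

$$\sum_jn_jc_j^2=0\quad\Longrightarrow\quad\sum_jn_jv_jv_j^{\mathsf T}=0.$$

This excludes the zero sets of countably many nonzero quadratic forms, so almost every $e$ is generic. For generic $e$, each $c_j$ is nonzero, and $c_j^2=c_{j'}^2$ only if $v_j=\pm v_{j'}$.

We use two classical results.

- **Kolchin–Ostrowski theorem** [4, 6]. Let $\mathbb F\subset\mathbb F'$ be differential fields, both with field of constants $\mathbb C$. If elements of $\mathbb F'$ have derivatives in $\mathbb F$ and are algebraically dependent over $\mathbb F$, then a nontrivial $\mathbb C$-linear combination of them lies in $\mathbb F$.
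- **Liouville's theorem** [7]. For $c\ne0$, the function $e^{-c^2\tau^2/2}$ has no elementary antiderivative.

**Lemma B.1 (Transfer of identities).** Let $e$ be generic, and let $\Psi$ be a polynomial such that $\Psi(\tau,h(c_1\tau),\dots,h(c_s\tau))=0$ for all real $\tau$. Then

$$\Psi\bigl(\tau,h(\langle\zeta,v_1\rangle),\dots,h(\langle\zeta,v_s\rangle)\bigr)=0\qquad\text{for all }\tau\in\mathbb R,\ \zeta\in\mathbb R^D.$$

*Proof.* Write $h(t)=e^{t^2/2}(h(0)+I(t))$, where $I(t)=\int_0^te^{-x^2/2}dx$ is odd. Choose one index $a$ for each distinct line $\mathbb Rv_j$, and set $E_a=e^{c_a^2\tau^2/2}$ and $I_a=I(c_a\tau)$. If $v_j=\pm v_a$, then $h(c_j\tau)=E_a(h(0)\pm I_a)$. Comparing growth as $\tau\to\infty$ shows that the functions $e^{\omega\tau^2}$, $\omega\in\mathbb R$, are linearly independent over $\mathbb C[\tau]$.

We claim that the $I_a$ are algebraically independent over the field of meromorphic functions $\mathbb F=\mathbb C(\tau,(E_a)_a)$. Otherwise, the Kolchin–Ostrowski theorem gives $g\in\mathbb F$ with $g'=\sum_a\lambda_aE_a^{-1}$, where the constants $\lambda_a$ are not all zero.

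Choose a $\mathbb Z$-basis $(\omega_i)$ of the additive group generated by the numbers $c_a^2/2$. The functions $U_i=e^{\omega_i\tau^2}$ are algebraically independent over $\mathbb C(\tau)$ and generate $\mathbb F$ over it. Multiplying the $U_i$ by nonzero constants thus defines automorphisms of $\mathbb F$, and these commute with differentiation. They act on the $E_a^{-1}$ by distinct characters, because the $c_a^2$ are distinct.

By linear independence of characters, some linear combination of images of $g$ has derivative $E_a^{-1}$ for a single $a$. This contradicts Liouville's theorem and proves the claim.

Now substitute $E_a(h(0)\pm I_a)$ into $\Psi$ and expand in monomials in the $I_a$. By the claim, each coefficient $\sum_{\mathbf n}\psi_{\mathbf n}(\tau)\prod_aE_a^{n_a}$ vanishes identically, where the $\psi_{\mathbf n}$ are polynomials. Hence the $\psi_{\mathbf n}$ with a common value of $\sum_an_ac_a^2$ sum to zero. By genericity, these multi-indices also share the value of $\sum_an_a\langle\zeta,v_a\rangle^2$.

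Each coefficient therefore still vanishes when $E_a$ is replaced by $e^{\langle\zeta,v_a\rangle^2/2}$. Replacing $I_a$ by $I(\langle\zeta,v_a\rangle)$ finishes the proof. ∎

If the rays do not all lie on one line, order them as in Prim's spanning-tree algorithm. Start with any $v_1$. Given $v_1,\dots,v_{j-1}$, choose a remaining direction $v_j$ and a *parent* $j'<j$ that maximize $\kappa=\langle v_j,v_{j'}\rangle$.

Then $|\kappa|<1$, since $\kappa=-1$ would make every chosen direction opposite to every remaining one. For any third direction $v_i$, one of its inner products with $v_j$ and $v_{j'}$ is at most $\kappa$, and the other is less than $1$. Thus

$$\langle v_i,v_j+v_{j'}\rangle<1+\kappa. \tag{6}$$

A *limit row* at a point $z$ is one of the following linear maps from tangent vectors to $\mathbb R^D$. The *pure row* of ray $j$ is $\xi\mapsto\nabla P_j(z)$. A *mixed row* of ray $j$ and its parent, with weight $\pi\in(0,1)$, is

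$$\xi\mapsto\pi\nabla P_j+(1-\pi)\nabla P_{j'}+\pi(1-\pi)(P_j-P_{j'})(t_jv_j-t_{j'}v_{j'}). \tag{7}$$

**Lemma B.2 (Limit rows suffice).** Let $e$ be generic, and let $W$ be a linear space of tangent vectors. Suppose that $n$ limit rows, at points of $\mathbb Re$ that need not be distinct, have trivial common kernel on $W$. Then $\xi\mapsto(\nabla(f/q)(\tau_ie))_{i\le n}$ is injective on $W$ for almost every $(\tau_1,\dots,\tau_n)$.

*Proof.* Put $H_j=h(t_j)$. Up to added polynomials in $z$, the quantities $f$, $\nabla f$, and $\nabla q$ equal

$$\sum_jw_jH_jP_j,\qquad\sum_jw_jH_j(\nabla P_j+P_jt_jv_j),\qquad\sum_jw_jH_jt_jv_j,$$

and $q=\sum_jw_jH_j$. Thus $\nabla(f/q)=J(z,H)\xi$ for a matrix $J$ such that $q^2J$ is polynomial in $(z,H)$.

Regard $H$ as a free positive vector, with $z$ fixed. If $q\to\infty$ and $w_jH_j/q\to\pi_j$, then

$$J(z,H)\xi\to\sum_j\pi_j\Big[\nabla P_j+\Big(P_j-\sum_i\pi_iP_i\Big)t_jv_j\Big].$$

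Every limit row arises in this way with $H_i=h(\langle\zeta,v_i\rangle)$. Indeed, $h$ is increasing, and $e^{-t^2/2}h(t)$ has a positive limit as $t\to\infty$. Taking $\zeta=Tv_j$ with $T\to\infty$ gives the pure row. For a mixed row, take

$$\zeta=T(v_j+v_{j'})+\frac xT(v_j-v_{j'}).$$

By (6), the other rays are negligible, while $H_j/H_{j'}\to e^{2x(1-\kappa^2)}$. Varying $x$ gives every $\pi\in(0,1)$.

Choose a nonzero minor of order $\dim W$ in the stacked limit rows. Suppose the corresponding minor of the true rows vanished for all $(\tau_i)$. Clear denominators, and apply Lemma B.1 to each query in turn, holding the arguments of the other queries fixed. The minor then vanishes with an arbitrary $\zeta$ for each query. Passing to the limits above gives a contradiction.

The true minor is therefore a nonzero real-analytic function of $(\tau_i)$, and its zero set is null. ∎

### B.3 Rays that do not lie on one line

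Take $e$ generic. Also require, for each ray $j\ge2$ with parent $j'$, that

$$c_j^2-(m+2)\kappa c_jc_{j'}+(m+1)c_{j'}^2\ne0. \tag{8}$$

This holds for almost every $e$, because $v_j$ and $v_{j'}$ are linearly independent. We construct $s(m+1)+1$ limit rows with trivial common kernel. Their choice does not depend on $\xi$.

By (5), the pure row of ray $j$ at $z=(x/c_j)e$ vanishes exactly when

$$B_j(x)=0,\qquad A_j'(x)+\frac x{c_j}\langle B_j'(x),e\rangle=0. \tag{9}$$

**Step 1: the first two rays and the center.** Choose $m+1$ distinct real nodes whose sum $S$ is nonzero and whose monic node polynomial $\omega$ has $\chi(\omega)\ne0$. This is possible because $\chi(\omega)$ is a polynomial in the nodes whose top term is their product, up to sign. Put $\beta=\omega/\chi(\omega)$.

For $j=1,2$, impose (9) at these nodes. The first equation and $\chi(B_j)=\Pi_jb$ give $B_j=\beta\,\Pi_jb$. By the second equation, the polynomial

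$$A_j'(t)+\frac{\langle\Pi_jb,e\rangle}{c_j}\bigl(t\beta'(t)-(m+1)\beta(t)\bigr)$$

vanishes at all $m+1$ nodes. Its degree is at most $m$, so it is zero. Its coefficient of $t^m$ is $S\langle\Pi_jb,e\rangle/(c_j\chi(\omega))$. Hence $\langle\Pi_jb,e\rangle=0$, and $A_j$ is constant. Along the line, we now have

$$P_j(\tau e)=A_j,\qquad\nabla P_j(\tau e)=\beta(c_j\tau)\Pi_jb\perp e.$$

Choose $\tau\ne0$ and $\pi\in(0,1)$ so that $\lambda_1=(1-\pi)\beta(c_1\tau)$, $\lambda_2=\pi\beta(c_2\tau)$, and $\lambda_1+\lambda_2$ are all nonzero. Impose the mixed row of rays $2$ and $1$ at $\tau e$. Its inner product with $e$ is

$$\pi(1-\pi)\tau(A_2-A_1)(c_2^2-c_1^2),$$

so $A_1=A_2$. Call this common value $A_*$.

The row now reads $(\lambda_1\Pi_1+\lambda_2\Pi_2)b=0$. On the plane spanned by $v_1$ and $v_2$, this operator has determinant $\lambda_1\lambda_2(1-\kappa^2)$. On the orthogonal complement, it is multiplication by $\lambda_1+\lambda_2$. Therefore $b=0$ and $B_1=B_2=0$. This step used $2(m+1)+1$ rows.

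**Step 2: each further ray.** Let $j\ge3$, and suppose its parent satisfies $A_{j'}=A_*$ and $B_{j'}=0$. Since $b=0$, we have $\chi(B_j)=0$.

Choose $m$ distinct nodes whose monic node polynomial $\omega$ has $\chi(\omega)\ne0$, and impose (9) at them. The scalar polynomials of degree at most $m+1$ that vanish at these nodes and lie in $\ker\chi$ are the multiples of

$$\beta(t)=\omega(t)\Big(t-\frac{\chi(t\omega)}{\chi(\omega)}\Big).$$

Hence $B_j=\beta\nu$ for some $\nu\perp v_j$. Since $\deg A_j'\le m-1$, we also get $A_j'=-c_j^{-1}\langle\nu,e\rangle\,\iota$, where $\iota$ is the interpolant of $t\beta'(t)$ at the nodes, of degree at most $m-1$.

At $z=(t/c_j)e$ with $t$ large, (5) becomes

$$\nabla P_j=\beta(t)\bigl(\nu+\Gamma(t)\langle\nu,e\rangle v_j\bigr),\qquad\Gamma(t)=\frac{t\beta'(t)-\iota(t)}{c_j\beta(t)}\xrightarrow[t\to\infty]{}\frac{m+1}{c_j}.$$

This vector is orthogonal to $y=v_j-\Gamma(t)\Pi_je$. On the other hand,

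$$\langle c_jv_j-c_{j'}v_{j'},y\rangle=c_j-\kappa c_{j'}+\Gamma(t)c_{j'}(c_{j'}-\kappa c_j)$$

tends to $c_j^{-1}$ times the expression in (8). Fix a large $t$ at which this inner product and $\beta(t)$ are nonzero, and impose the mixed row there with $\pi=1/2$:

$$\nabla P_j+\frac t{2c_j}\bigl(P_j(z)-A_*\bigr)(c_jv_j-c_{j'}v_{j'})=0.$$

Pairing with $y$ gives $P_j(z)=A_*$. Then $\nabla P_j(z)=0$, so $\nu=0$. Thus $B_j=0$ and $A_j=A_*$. This step used $m+1$ rows.

After all rays have been treated, every coordinate of $\xi$ vanishes except possibly $a_{j,0}=A_*$. The constraint $\sum_jw_ja_{j,0}=0$ gives $A_*=0$. Lemma B.2 and Fubini's theorem prove Theorem 4.1 in this case.

### B.4 Rays on one line

Here either $s=1$, or $s=2$ with $v_2=-v_1$ and $w_1\ne w_2$. In both cases, $\sum_jw_jv_j$ is a nonzero multiple of $v_1$. Put $t=t_1$. Then $q$ depends only on $t$, and (4) reads $f=\mathcal A(t)+\langle\mathcal B(t),z\rangle$, where

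$$\mathcal A=\sum_{j,\ell}w_ja_{j,\ell}h^{(\ell)}(\pm t)-\Big\langle b,\sum_jw_jv_j\Big\rangle,\qquad\mathcal B=q\,\Pi_1b+\sum_{j,\ell}w_jk_{j,\ell}h^{(\ell+1)}(\pm t).$$

The sign is $+$ for $j=1$ and $-$ for $j=2$.

The functions $1$, $h(t)$, $h(-t)$ are linearly independent over $\mathbb R[t]$, as their growth at $\pm\infty$ shows. Since the $p_\ell$ have distinct degrees, each of the two lists

$$\{q,\ h^{(\ell+1)}(\pm t)\},\qquad\{1,\ h^{(\ell)}(\pm t)\}$$

consists of $s(m+1)+1$ linearly independent functions.

On an $r$-dimensional space of real-analytic functions, evaluation at almost every $r$ points is injective. Indeed, point evaluations span the dual space, so the evaluation determinant is a nonzero analytic function.

Suppose $c_1\ne0$ and $\nabla(f/q)$ vanishes on the design. Its normal component is $\mathcal B/q$. For almost every design, this forces $\Pi_1b=0$ and all $k_{j,\ell}=0$. The remaining component is $(\mathcal A/q)'$, which ranges over a space of dimension at most $n$. It therefore vanishes identically, and $\mathcal A=A_*q$ for a constant $A_*$.

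Independence gives $a_{j,0}=A_*$, $a_{j,\ell}=0$ for $\ell\ge1$, and $\langle b,v_1\rangle=0$. As before $A_*=0$, so $\xi=0$. This completes the proof of Theorem 4.1. ∎

### B.5 Supplied rays

Take $m=1$ and restrict to $a_{j,0}=0$ and $k_{j,0}=0$. By (4), $\nabla(f/q)$ is then the field $G-\nabla F_0\,b$ of [14], with curvature vectors $2k_{j,1}$. The factor $\lambda^{-1}$ can be absorbed into $b$.

The pure row of ray $j$ at $z=0$ is $a_{j,1}v_j+k_{j,1}+\Pi_jb$. On the subspace $b=0$, these $s$ rows have trivial common kernel. Lemma B.2 gives the first claim of Theorem 4.3.

Now let $b$ be free, and suppose the rays are not collinear. The same $s$ rows give $a_{j,1}=0$ and $k_{j,1}=-\Pi_jb$, so $P_j=-t_j^2\langle\Pi_jb,z\rangle$. Add the mixed row of rays $2$ and $1$ at $\tau e$. After division by $-\tau^2$, it tends as $\tau\to0$ to $((1-\pi)M_1+\pi M_2)b$, where

$$M_jb=c_j^2\Pi_jb+2c_j\langle\Pi_jb,e\rangle v_j.$$

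The kernel of $M_1$ is $\mathbb Rv_1$, and its range is the orthogonal complement of $y=3c_1v_1-2e$. Direct calculation gives

$$\langle M_2v_1,y\rangle=3c_2\bigl[2\kappa(c_1^2+c_2^2)-(1+3\kappa^2)c_1c_2\bigr],$$

which is nonzero for almost every $e$. Thus $\det((1-\pi)M_1+\pi M_2)$ has a simple zero at $\pi=0$. For small $\pi>0$, and then small $\tau\ne0$, the mixed row forces $b=0$. Lemma B.2 applies.

For collinear rays, repeat Appendix B.4 with the lists $\{q,h''(\pm t)\}$ and $\{1,h'(\pm t)\}$, each of size $s+1$.

Finally, each determinant is analytic in the unrestricted query locations and is nonzero on some line design. It is therefore nonzero at almost every tuple of points in $\mathbb R^D$. ∎

## Appendix C: Global Uniqueness of the Rays

For a cone, $F_\theta(z)=-z+\nabla q(z)/q(z)$. Fix $e$ so that the numbers $c_j=\langle e,v_j\rangle$ of $\theta_0$ are distinct, and put $q_0(\tau)=\sum_jw_jh(c_j\tau)$.

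Let $\vartheta=(\tilde c,\tilde w)$ range over the product of $\mathbb R^K$ with the set of positive probability vectors of length $K$. This manifold has dimension $2K-1$. Define

$$q_\vartheta(\tau)=\sum_{l=1}^K\tilde w_lh(\tilde c_l\tau),\qquad\psi(\vartheta,\tau)=\partial_\tau\log\frac{q_\vartheta(\tau)}{q_0(\tau)}.$$

A competing cone $(\tilde v_l,\tilde w_l)_l$ gives such a $\vartheta$, with $\tilde c_l=\langle e,\tilde v_l\rangle$, after splitting a ray into several copies if necessary. If it has the same observations, then $\psi(\vartheta,\tau_i)=0$ for all $i$.

Suppose $q_\vartheta\ne q_0$. These functions agree at $0$, so the analytic function $\psi(\vartheta,\cdot)$ is not identically zero. Hence there are integers $r_i\ge0$ with

$$\partial_\tau^{r_i}\psi(\vartheta,\tau_i)=0\ne\partial_\tau^{r_i+1}\psi(\vartheta,\tau_i),\qquad i=1,\dots,n.$$

For fixed $(r_i)$, the implicit function theorem shows that these conditions define a manifold of dimension $2K-1$ in the variables $(\vartheta,\tau_1,\dots,\tau_n)$. Its projection to $\mathbb R^n$ is null, since $n\ge2K$. There are countably many choices of $(r_i)$. Thus, almost surely, every competitor with the same observations satisfies $q_\vartheta=q_0$.

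All derivatives of $h$ at $0$ are positive. The finitely supported measures $\sum_l\tilde w_l\delta_{\tilde c_l}$ and $\sum_jw_j\delta_{c_j}$ therefore have the same moments, so they coincide. Equality of the vector observations now gives

$$\sum_jh'(c_j\tau_i)\Big(\sum_{l:\,\tilde c_l=c_j}\tilde w_l\tilde v_l-w_jv_j\Big)=0,\qquad i=1,\dots,n.$$

The functions $h'(c_j\tau)$ are linearly independent, because their Taylor coefficients form a Vandermonde system. The matrix $[h'(c_j\tau_i)]$ thus has rank $s$ almost surely, and each bracket vanishes.

The unit vector $v_j$ is then a convex combination, with positive coefficients, of the unit vectors $\tilde v_l$ with $\tilde c_l=c_j$. By strict convexity of the ball, all of them equal $v_j$. This proves Theorem 4.2. ∎

## Appendix D: Stability and Sampling Error

### D.1 Proof of Theorem 5.1

Choose $r_0>0$ so that $\{\theta:d(\theta,\mathcal T)\le r_0\}$ is compact and each $Q_\theta$ in this set is positive on the closed unit ball. For $\theta_0\in\mathcal T$ and an integer $L\ge1/r_0$, let $\Omega(\theta_0,L)$ be the set of designs for which

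$$d(\theta,\theta')\le L\|\Phi_Z(\theta)-\Phi_Z(\theta')\|\quad\text{whenever }d(\theta,\theta_0)\le\tfrac1L\text{ and }d(\theta',\mathcal T)\le\tfrac1L. \tag{10}$$

These sets are closed and increase with $L$. We claim that their union has probability one.

Since $m\ge1$, the count $n=K(m+1)+1$ meets the hypotheses of Theorems 4.1 and 4.2. Take a design satisfying both conclusions at $\theta_0$, and suppose that for every $L$ some pair $(\theta_L,\theta_L')$ violates (10). After relabeling and passing to a subsequence, $\theta_L\to\theta_0$ and $\theta_L'\to\theta'\in\mathcal T$.

Because $d\le1$, we get $\Phi_Z(\theta')=\Phi_Z(\theta_0)$. By Theorem 4.2, we may relabel so that $\theta'=\theta_0$. But a smooth map with injective differential at $\theta_0$ is bi-Lipschitz near $\theta_0$. This contradicts the violation of (10) for large $L$ and proves the claim.

For each $\theta_0$, choose $L(\theta_0)$ so that $\Omega(\theta_0,L(\theta_0))$ has probability at least $1-\delta$. Finitely many open balls, with centers $\theta_0$ and radii $1/(2L(\theta_0))$, cover $\mathcal T$. Let $L_*$ be the largest of the corresponding integers. Take $\eta$ so small that Theorem 3.1 applies and that, for $\sigma\le\eta$, every element of $\Theta$ lies within $1/(2L_*)$ of its own cone.

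Given $\mu$, choose a ball of the cover that contains its tangent cone, and work on the corresponding event. Then $\theta_\sigma\in\Theta$, and (10) applies to the pair $(\theta_\sigma,\hat\theta)$. Minimality of $\hat\theta$ and Theorem 3.1 give

$$d(\hat\theta,\theta_\sigma)\le2L_*\|Y-\Phi_Z(\theta_\sigma)\|\le2L_*\sqrt n\,(C\sigma^{m+\alpha}+\varepsilon).$$

Decreasing $\eta$ makes the right side less than $1$, so the branch counts agree. Undoing the scaling in $\theta_\sigma$ gives the remaining bounds. ∎

### D.2 Proof of Corollary 6.1

Condition on the design, and fix a query point $x$. For a sample $X$, put $W=\varphi((X-x)/\sigma)$ and $V=W(X-x)/\sigma$. The exact answer is $\mathbb EV/\mathbb EW$, and the KDE answer is the ratio of the sample means.

By Appendix A, the exact answer is bounded and $\mathbb EW\ge c\sigma$. Also $W^2+\|V\|^2\le CW$, because $(1+r^2)e^{-r^2/2}$ is bounded.

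Apply Chebyshev's inequality and a union bound over the $n$ queries. With probability at least $1-\delta$, all sample means are within $C_\delta(N\sigma)^{-1/2}\,\mathbb EW$ of their expectations. For large $N$, the answers then have error $\varepsilon\le C(N\sigma)^{-1/2}=C\sigma^{m+\alpha}$. Theorem 5.1 gives the stated rates. ∎

## Appendix E: The Query Lower Bound

Fix a $K$-ray cone $\theta_0$ that satisfies Assumption 2.1(c) strictly. Let $\xi\mapsto\theta(\xi)$ be a smooth chart on a small ball in $\mathbb R^p$, with $\theta(0)=\theta_0$. The directions are distinct, so we may assume the chart is bi-Lipschitz for $d$. By (1),

$$p-K(m+1)D=D-1\ge1. \tag{11}$$

Every tuple near $\theta_0$ is the unscaled tuple of a junction in $\mathcal C$. To see this, form $g_j(r)=\sum_\ell g_{j,\ell}r^{\ell+1}$ from (2), and set

$$x_0=\bar x+\sigma b,\qquad\gamma_j'=\frac{g_j'}{\|g_j'\|},\qquad\rho_j(r)=w_j\Big(1+\sum_\ell a_{j,\ell}r^\ell\Big),\qquad\mu_{\rm far}=0.$$

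By (2), the polynomial $\|g_j'\|^2-1$ is divisible by $r^{m+1}$, and its coefficients tend to zero with the jets. Hence Assumption 2.1 and $\|b\|\le\eta$ hold on a neighborhood of $\theta_0$ that does not depend on $\sigma$.

**Proof of Theorem 5.2(ii).** Use $\theta(\xi)$ as the unscaled tuple, with $\xi$ on a small sphere in $\mathbb R^p$. The exact answers define a continuous map from this sphere to $\mathbb R^{K(m+1)D}$. By (11), the target has dimension at most $p-1$. The Borsuk–Ulam theorem gives antipodal points with equal answers, and the chart keeps their tuples a fixed distance apart.

**Proof of Theorem 5.2(i).** Let $r=c_0\sigma^m$, where $c_0$ is a small constant. For $\|\xi\|\le r$, dividing the order-$\ell$ entries of $\theta(\xi)$ by $\sigma^\ell$ leaves them of size $O(c_0)$. Thus $\theta(\xi)$ is the scaled tuple $\theta_\sigma$ of an admissible junction.

Consider a query at $\bar x+\sigma z$ with noise level $\lambda\sigma$. Its normalized location is $z/\lambda$. The tuple $\theta_{\lambda\sigma}$ is obtained from $\theta(\xi)$ by dividing $b$ by $\lambda$ and multiplying the order-$\ell$ entries by $\lambda^\ell$. By Theorem 3.1 and Taylor's theorem in $\xi$, the exact answer is

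$$F_{\theta_0}(z/\lambda)+M(z,\lambda)\xi+O(\sigma^{m+\alpha})+O(\sigma^{2m})$$

for a $D\times p$ matrix $M(z,\lambda)$, uniformly over the allowed queries. Since $2m\ge m+\alpha$, the oracle that returns $F_{\theta_0}(z/\lambda)+M(z,\lambda)\xi$ has error at most $C_1\sigma^{m+\alpha}$.

Run the algorithm against this affine oracle with $\xi\sim\mathcal N(0,\varsigma^2I_p)$, where $\varsigma=r/\sqrt{2p}$. By Markov's inequality, $\|\xi\|\le r$ with probability at least $1/2$.

Condition on the algorithm's random seed. Each query is determined by the earlier answers. By induction on the queries, the conditional law of $\xi$ given the transcript is Gaussian, with covariance $\varsigma^2$ times the projection onto the common kernel of the queried matrices. By (11), this kernel contains a unit vector $y$. Given the transcript, $\langle y,\xi\rangle$ is therefore Gaussian with variance $\varsigma^2$.

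Suppose $\|\xi\|\le r$ and $d(\hat\theta,\theta(\xi))\le c_1\sigma^m$. For small $\sigma$, the output has a unique labeling in the chart. Its coordinate $\hat\xi$ is a function of the transcript and satisfies $|\langle y,\hat\xi-\xi\rangle|\le Cc_1\sigma^m$.

The Gaussian density is at most $1/(2\varsigma)$, so this last event has probability at most $Cc_1\sigma^m/\varsigma$. Choose $c_1$, independently of $\sigma$, to make this bound at most $\delta/2$. Averaging over the seed and conditioning on $\|\xi\|\le r$ shows that some admissible $\xi$ has success probability at most $\delta$. ∎
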